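# The Strong Law for Risk-Averse Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Robbins showed in 1952 that one bandit policy makes the average cost converge almost surely to the mean of the best arm, whenever the arms have finite means. We ask whether this survives when the average is replaced by a risk measure of all incurred costs. For conditional value-at-risk it does not, already with two i.i.d. arms.

More generally, take any law-invariant coherent risk measure that is finite on integrable costs, and any Borel class of nonnegative integrable cost distributions that is closed under passing to lighter tails. We prove that an almost surely optimal policy for the class exists if and only if the risk measure is an expectile, or a single superlinear function is integrable under every member of the class. The counterexamples have tied optimal arms. Convergence in mean is always attainable. We also prove the corresponding criterion for mean-deviation risk of every order. Finally, with covariates on which the costs may depend arbitrarily, even bounded costs do not help: among these coherent risk measures, only expectiles admit an almost surely optimal policy.

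## 1 Introduction

In the multi-armed bandit (MAB), a player repeatedly chooses one of several arms and pays a random cost drawn from it. The oldest theorem on this model is a strong law of large numbers. Robbins (1952) explored on a sparse set of times and otherwise chose the empirically best arm. The average cost of this policy converges almost surely to the best mean. The theorem needs only finite means, and several arms may be optimal. It also extends to bandits with covariates (Yang and Zhu, 2002; Blanchard et al., 2023).

A risk-averse player cares about the distribution of the costs and not just their average. Xu, Haskell and Ye (2018) therefore judge a policy by a risk measure of the empirical distribution of everything it has paid. For conditional value-at-risk (CVaR), mean-deviation (MD) and shortfall risk, they give an index policy with a pseudo regret bound of order $\sqrt{\log n/n}$. They assume bounded costs and a unique optimal arm, and for CVaR also a density. They close by asking which other risk measures can be treated and how far the assumptions can be relaxed.

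The same type of objective was studied for mean-variance by Sani et al. (2012) and Vakili and Zhao (2016), for general functionals by Cassel et al. (2023), and for distortion riskmetrics by Tatlı et al. (2025). Their learning guarantees all rest on concentration assumptions. Ties are known to harm particular policies. Sani et al. observed that their confidence-bound policy has constant regret on two equally risky arms, because it mixes them. Besbes and Rieger (2026) found a related effect for data-driven decisions. These examples leave open whether a better policy can always settle on one optimal arm.

We answer this question with a necessary and sufficient condition. Consider a law-invariant coherent risk measure that is finite on $L^1$, and a Borel assumption on the tails of nonnegative costs.

* The strong law is attainable exactly when the risk measure is an expectile, or the assumption implies $\mathbf E\Phi(X)<\infty$ for one fixed superlinear $\Phi$ (Theorem 1). Thus Robbins' theorem, under its original hypothesis, holds only for expectiles.
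* For the other risk measures, the same condition separates two distant rates for the regret of the allocation (Theorem 2). If it holds, the rate is nearly $\log n/n$ on every instance. If it fails, $1/\log n$ is attainable on every instance but $(\log n)^{-1-\epsilon}$ is not.
* With covariates, the strong law fails for every such risk measure other than an expectile, even with two arms and costs in $[0,1]$ (Theorem 3).

Versions on $L^p$ cover MD risk. Shortfall risk, which we treat separately, always obeys the strong law.

Several ideas come from earlier work. Hiding mass in a remote tail goes back to Bahadur and Savage (1956). Dembo and Peres (1994), following Cover (1973), determined which hypotheses about a mean can be decided with finitely many errors. They found that the answer changes when only a first moment is assumed, and theirs is the closest statistical precedent for Theorem 1. Hiding information in a fine random partition is standard in pattern recognition (Devroye et al., 1996). Stabilizing a decision with a random threshold is used by Impagliazzo et al. (2022). Expectiles are known to be the only elicitable law-invariant coherent risk measures (Weber, 2006; Ziegel, 2016). We need a one-sided version of this characterization that is stable under perturbation, and we prove it in Lemma 4.

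Section 2 sets up the model and the policy. Section 3 states the results and applies them to the three risk measures. Section 4 contains the proofs, and Section 5 concludes.

## 2 Risk-Averse MAB

There are $K\ge2$ independent arms. Successive pulls of arm $k$ give i.i.d. nonnegative costs $x_{k,1},x_{k,2},\dots$ with law $F_k$, and $X_k$ denotes a generic such cost. An *instance* is a tuple $(F_1,\dots,F_K)$. A policy chooses an arm at each time $t=1,2,\dots$ from its past observations and its own randomization. Let $T_k(n)$ count the pulls of arm $k$ up to time $n$.

We identify a law $F$ with its distribution function and write $F^{-1}$ for its left-continuous quantile function. A law is *bounded* if its support is. The point mass at $x$ is $\delta_x$.

Fix $p\in[1,\infty)$. Let $\mathcal P_p$ be the set of laws on $[0,\infty)$ with finite $p$-th moment, with the Wasserstein distance $W(F,G)=\|F^{-1}-G^{-1}\|_p$. We use the following standard facts (Villani, 2009).

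* The space $\mathcal P_p$ is complete and separable.
* Convergence in it is weak convergence together with convergence of $p$-th moments.
* A set is relatively compact exactly when $x^p$ is uniformly integrable over it.
* The function $W^p$ is jointly convex under mixing.

### 2.1 Risk-averse MAB formulation

**Assumption 1.** The map $\rho:L^p(0,1)\to\mathbb R$ is law-invariant, convex, positively homogeneous and continuous, and $\rho(X+a)=\rho(X)+a$ for constants $a$.

Such a map is Lipschitz. Writing $\rho(F)=\rho(F^{-1})$, there is therefore a constant $L$ with
$$|\rho(F)-\rho(G)|\le L\,W(F,G).\tag{1}$$
If $\rho$ is also monotone, it is *coherent*. Every law-invariant coherent risk measure that is finite on $L^p$ satisfies Assumption 1, since continuity is then automatic (Ruszczyński and Shapiro, 2006). We leave out monotonicity in order to include MD.

We call $\rho$ an *expectile* if, for some $\theta\in(0,1]$, the number $\rho(X)$ is always the unique root $v$ of
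$$\mathbf E(X-v)_+=\theta\,\mathbf E(v-X)_+ .$$
The mean is the case $\theta=1$. If several laws have their expectiles in an interval, then so does any mixture of them.

Let $\rho^*=\min_k\rho(F_k)$. Let $\widehat F_n$ be the empirical law of the first $n$ incurred costs, and put
$$\widehat\rho_n=\rho(\widehat F_n),\qquad \overline F_n=\sum_k\frac{T_k(n)}nF_k .$$

**Definition.** A policy is *strongly consistent* on a set of instances if $\widehat\rho_n\to\rho^*$ almost surely on each of them. Its *pseudo regret* and its *allocation regret* are
$$R_n=\mathbf E\widehat\rho_n-\rho^*,\qquad D_n=\mathbf E\,|\rho(\overline F_n)-\rho^*| .$$

The first is the regret of Xu et al. The second removes the sampling noise. It equals the pseudo regret of Cassel et al. when no mixture beats the best arm. By Lemma 2 below, $D_n\to0$ implies $\mathbf E|\widehat\rho_n-\rho^*|\to0$.

We describe an assumption on the arms by the set of laws that it allows.

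**Definition.** A *tail class* is a nonempty Borel set $\mathcal D\subseteq\mathcal P_p$ with the following property: if $F\in\mathcal D$ and $1-G(x)\le1-F(x)$ for all large $x$, then $G\in\mathcal D$. It has a *common higher moment* if there is a Borel function $\Phi\ge1$ such that
$$\frac{\Phi(x)}{x^p}\to\infty\quad(x\to\infty),\qquad \int\Phi\,dF<\infty\quad\text{for all }F\in\mathcal D .$$

Every tail class contains all bounded laws. The integrals of $\Phi$ need not be bounded over $\mathcal D$. For example, the laws with a finite moment of some unspecified order above $p$ have the common higher moment $\Phi(x)=1+x^p\log(1+x)$. The whole space $\mathcal P_p$ has none.

### 2.2 Algorithm for the risk-averse MAB

All our positive results use one index policy. It combines Robbins' forced exploration with truncation and with a small handicap that depends on the label of the arm.

> **Algorithm 1: Truncated index with handicaps**
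>
> **Input:** nondecreasing positive integers $m_t$, truncation levels $b_t$, handicaps $\tau_t$.
>
> At each time $t$:
> 1. If some arm has been pulled fewer than $m_t$ times, pull the first such arm. This is a *forced* pull.
> 2. Otherwise, let $\widehat\rho_{k,t}$ be the risk of the empirical law of $x_{k,1}\wedge b_t,\dots,x_{k,m_t}\wedge b_t$. Pull an arm with the smallest index $B_{k,t}=\widehat\rho_{k,t}+k\tau_t$.

There are at most $Km_n$ forced pulls up to time $n$.

## 3 Main results

The negative results on tail classes require that $p$ be the exponent to which $\rho$ actually responds.

**Condition 1.** Suppose that $G_i\in\mathcal P_p$ converge weakly to a bounded law $F$, and that their $p$-th moments converge to a finite limit larger than the $p$-th moment of $F$. Then $\liminf_i\rho(G_i)>\rho(F)$.

**\*Lemma 1.** *For $p=1$, Assumption 1 implies Condition 1.*

Starred lemmas are proved in the appendix.

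**Theorem 1.** *Let $\rho$ satisfy Assumption 1 and Condition 1, let $K\ge2$, and let $\mathcal D$ be a tail class. A policy that is strongly consistent on $\mathcal D^K$ exists if and only if $\rho$ is an expectile or $\mathcal D$ has a common higher moment.*

The next theorem quantifies both alternatives. The constants in $O(\cdot)$ may depend on the instance.

**Theorem 2.** *Let $\rho$ satisfy Assumption 1, and let $\mathcal D$ be a tail class.*

*(i) Suppose that $\mathcal D$ has a common higher moment. Let $m_n$ be nondecreasing positive integers with $m_n/\log n\to\infty$ and $m_n/n\to0$. Then Algorithm 1 can be tuned to be strongly consistent on $\mathcal D^K$, with $D_n=O((m_n/n)^{1/p})$ on every instance in $\mathcal D^K$.*

*(ii) Let $r:[1,\infty)\to(0,1]$ be nonincreasing and slowly varying, with $\sum_n r(n)/n=\infty$. Then a randomized tuning of Algorithm 1 has $D_n=O(r(n))$ on every instance in $\mathcal P_p^K$. It pulls each suboptimal arm $o(n)$ times almost surely.*

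*(iii) Suppose that Condition 1 holds, that $\rho$ is not an expectile, and that $\mathcal D$ has no common higher moment. Consider any policy with $\liminf_nR_n\le0$ on all bounded instances. For every $A>0$, there is an instance in $\mathcal D^K$ on which*
$$\limsup_{n}\widehat\rho_n\ge\rho^*+A\quad\text{almost surely},\qquad\text{and}\qquad\sum_n\frac{D_n}{n}=\infty .$$

Taking $r(t)=1/(1+\log t)$ in (ii) shows that the pseudo regret can always be made to vanish. Under the hypotheses of (iii), a nonincreasing slowly varying rate $r$ is attainable for $D_n$ on all of $\mathcal D^K$ exactly when $\sum_nr(n)/n=\infty$.

### 3.1 Conditional value-at-risk

For $\alpha\in(0,1)$, we use the formula of Rockafellar and Uryasev (2000):
$$\rho(F)=\min_yJ_F(y),\qquad J_F(y)=y+(1-\alpha)^{-1}\int(x-y)_+\,dF(x).$$

**Corollary 1.** *Let $\rho$ be CVaR, and let $\mathcal D\subseteq\mathcal P_1$ be a tail class.*

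*(i) If $\mathcal D$ has a common higher moment, the policy of Theorem 2(i) is strongly consistent and has $R_n\le O(m_n/n)$ on every instance in $\mathcal D^K$.*

*(ii) Otherwise, no policy is strongly consistent on $\mathcal D^K$. Among policies with $R_n\to0$ on bounded instances, the smallest factor $\kappa$ for which one can guarantee $\limsup_n\widehat\rho_n\le\kappa\rho^*$ almost surely on $\mathcal D^K$ is $\kappa=1+\alpha$.*

Part (i) needs no bound on the costs, no density and no unique optimal arm.

### 3.2 Mean-deviation risk

For $\gamma>0$, let $\rho(X)=\mathbf EX+\gamma\|X-\mathbf EX\|_p$.

**Corollary 2.** *For MD risk and a tail class $\mathcal D\subseteq\mathcal P_p$, a strongly consistent policy on $\mathcal D^K$ exists if and only if $\mathcal D$ has a common higher moment.*

For mean plus standard deviation, finite variances are thus insufficient, while $\mathbf E[X^2\log\log(3+X)]<\infty$ is sufficient.

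### 3.3 Shortfall risk

Let $\ell:\mathbb R\to\mathbb R$ be convex and strictly increasing with $\ell(0)=0$, and let $\rho(X)=\inf\{v:\mathbf E\ell(X-v)\le0\}$. This measure need not satisfy Assumption 1, but Robbins' own argument applies to it.

**Proposition 1.** *For shortfall risk, Algorithm 1 with $m_t=\lceil\sqrt t\rceil$, $b_t=\infty$ and $\tau_t=0$ is strongly consistent on all instances with $\mathbf E\ell(X_k)<\infty$ for every $k$.*

### 3.4 Bounded costs with covariates

In this model, each round has a covariate $Z$, uniform on $[0,1]$, and a vector of costs $(X_1,\dots,X_K)\in[0,1]^K$. Rounds are i.i.d., and an instance is any such joint law. The player sees $Z$ before choosing. The benchmark is $\rho^*=\inf_\pi\rho(X_{\pi(Z)})$, taken over all measurable rules $\pi:[0,1]\to\{1,\dots,K\}$.

**Theorem 3.** *Let $K\ge2$, and let $\rho$ be a law-invariant coherent risk measure that is finite on $L^p$ for some $p<\infty$.*

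*(i) Some policy has $\mathbf E|\widehat\rho_n-\rho^*|\to0$ on every instance. If $\rho$ is an expectile, this policy is strongly consistent.*

*(ii) If $\rho$ is not an expectile, there is $c_\rho>0$ with the following property. Every policy with $\liminf_nR_n\le0$ on all instances has an instance on which $\limsup_n\widehat\rho_n\ge\rho^*+c_\rho$ almost surely. In particular, no policy is strongly consistent on all instances.*

### 3.5 Discussion

The counterexamples have tied optimal arms, or tied optimal rules in Theorem 3. Without covariates, ties are plainly needed: when the optimal arm is unique, the policy of Theorem 2(ii) is strongly consistent. The difficulty is that a tie can resemble a small gap for arbitrarily long, first in one direction and then in the other. A consistent policy must respond each time, and each response carries its empirical distribution through a risky mixture.

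The consistency hypothesis in Theorem 2(iii) cannot be dropped. In the tuning for Theorem 2(ii), replace the handicap by the constant $\epsilon V/K$, with $V$ uniform on $(0,1)$. The indices then converge almost surely to distinct limits, so the policy settles on one arm with risk at most $\rho^*+\epsilon$. Thus any fixed tolerance is attainable almost surely. The large excess in Theorem 2(iii) is the price of insisting on tolerance zero.

The lower bound on rates concerns $D_n$. We make no such claim for the signed quantity $R_n$, because unobserved tails can bias $\widehat\rho_n$ downward.

## 4 Proofs of the main results

We first analyze Algorithm 1. For the negative results, we find two equally risky laws that are costly to mix. We then reverse their order infinitely often, by changes that the policy cannot detect in time.

### 4.1 Upper bounds

Here $C$ denotes constants that may depend on the instance.

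**Step 1: From costs to allocations.**

**\*Lemma 2.** *For every policy and every instance in $\mathcal P_p^K$, $\widehat\rho_n-\rho(\overline F_n)\to0$ almost surely and in $L^1$.*

By (1) and the convexity of $W^p$, every optimal arm $k$ satisfies
$$|\rho(\overline F_n)-\rho^*|\le C\,(1-T_k(n)/n)^{1/p}.\tag{2}$$

**Step 2: Accuracy of the index.** Put $e_t=(\log t/m_t)^{1/(2p)}$ for $t\ge2$. Let $\Omega_t$ be the event that, for each $k$, the empirical distribution function of $x_{k,1},\dots,x_{k,m_t}$ is uniformly within $e_t^p$ of $F_k$.

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) bounds the probability of a uniform deviation above $\epsilon$ from $m$ samples by $2\exp(-2m\epsilon^2)$. Hence $\mathbf P(\Omega_t^c)\le2K/t^2$. Laws on $[0,b]$ satisfy $W(F,G)^p\le b^p\sup_x|F(x)-G(x)|$. On $\Omega_t$ we therefore have
$$|\widehat\rho_{k,t}-\rho(X_k\wedge b_t)|\le Lb_te_t\quad\text{for all }k.\tag{3}$$

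**Step 3: Tuning with a common higher moment.**

*Proof of Theorem 2(i).* Let $a(b)=\sup_{x\ge b}(x^p/\Phi(x))^{1/p}$, which tends to $0$ as $b\to\infty$. Then
$$\|(X_k-b)_+\|_p\le a(b)\,(\mathbf E\Phi(X_k))^{1/p}.$$
Choose $b_t=e_t^{-1/2}$ and $\tau_t=(b_te_t+a(b_t))^{1/2}$, so that $\tau_t\to0$. By (1) and (3), on $\Omega_t$ we have $|\widehat\rho_{k,t}-\rho(F_k)|\le C\tau_t^2$.

Let $k^*$ be the optimal arm with the smallest label. On $\Omega_t$, any other optimal arm has $B_{k,t}-B_{k^*,t}\ge\tau_t-2C\tau_t^2$. A suboptimal arm has
$$B_{k,t}-B_{k^*,t}\ge\rho(F_k)-\rho^*-K\tau_t-2C\tau_t^2 .$$
Both lower bounds are positive after some deterministic time $t_0$. Thus
$$n-T_{k^*}(n)\le Km_n+t_0+\sum_{t\ge2}\mathbf 1_{\Omega_t^c}.\tag{4}$$
The last sum has finite expectation. Now (2) and Lemma 2 give strong consistency, and (2) with Jensen's inequality gives the rate. ∎

**Step 4: Tuning without a common higher moment.**

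*Proof of Theorem 2(ii).* Let $s(t)=\int_1^tr(u)\,du/u$, which tends to infinity. Draw independent uniform variables $U,V$ on $(0,1)$, and set
$$j_t=\lceil s(t)+U\rceil,\qquad b_t=j_t,\qquad\tau_t=V/j_t,\qquad m_t=\lceil\sqrt t\rceil .$$
Note that $s(t)\le j_t\le\log t+2$. By (3) and the Borel–Cantelli lemma, $B_{k,t}\to\rho(F_k)$ almost surely. So suboptimal arms receive only finitely many unforced pulls, and $o(n)$ pulls in all.

Let $A_j$ be the arm that minimizes the exact index $\rho(X_k\wedge j)+kV/j$. For all $j$ beyond a deterministic value, $A_j$ is optimal.

On $\Omega_t$, an unforced pull can differ from $A_{j_t}$ only if two exact indices are within $2Lj_te_t$ of each other. Given $U$, this confines $V$ to a set of measure at most $2K^2Lj_t^2e_t=O(t^{-1/(5p)})$. Hence the number $M_n$ of times $t\le n$ at which $A_{j_t}$ is not pulled satisfies $\mathbf EM_n/n=O(n^{-1/(5p)})$.

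Let $N_n$ count the times $t\le n$ with $j_t\ne j_n$. These times form an initial segment, so $\mathbf P(N_n>x)\le s(n)-s(x)$ for $1\le x\le n$. Integrating this tail bound gives
$$\mathbf E\Big(\frac{N_n}n\Big)^{1/p}\le n^{-1/p}+\int_1^n\Big(\frac un\Big)^{1/p}r(u)\frac{du}u=O(r(n)).$$
The last step uses Karamata's theorem, by which the integral is asymptotic to $p\,r(n)$. It also uses that every negative power of $n$ is $O(r(n))$.

All but $M_n+N_n$ of the first $n$ pulls go to $A_{j_n}$. Therefore (2) gives $D_n=O(r(n))$. ∎

### 4.2 Failure of the strong law

**Step 1: Two laws that are costly to mix.** Call bounded laws $P,Q$ a *barrier pair* if $\rho(P)=\rho(Q)$ and there are $c,\eta>0$ with the following property. Whenever $W(F_1,P)\le\eta$, $W(F_2,Q)\le\eta$ and $\{k,l\}=\{1,2\}$,
$$\rho\big((1-\lambda)F_k+\lambda F_l\big)\ge\rho(F_k)+c\lambda\qquad\text{for }0\le\lambda\le\tfrac12.\tag{5}$$

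To find such a pair we use a representation of the type of Kusuoka (2001). Let $p'$ be the conjugate exponent of $p$. Let $\mathcal S$ be the set of nondecreasing $z\in L^{p'}(0,1)$ with $\int zX\le\rho(X)$ for all $X$. Put $\rho_z(F)=\int_0^1zF^{-1}$, and call $z\in\mathcal S$ *active* at $F$ if $\rho_z(F)=\rho(F)$.

**\*Lemma 3.** *The set $\mathcal S$ is weak\* sequentially compact, and its elements satisfy $\int z=1$ and $\|z\|_{p'}\le L$. Every law has an active element. For $F\in\mathcal P_p$,*
$$\rho_z(F)=\int_0^\infty g_z(1-F(x))\,dx,\qquad g_z(u)=\int_{1-u}^1z.\tag{6}$$
*The function $g_z$ is concave, so $\rho_z$ is concave under mixing.*

**Lemma 4.** *If $\rho$ satisfies Assumption 1 and is not an expectile, it has a barrier pair supported in $[1/4,1/2]$.*

*Proof.* Let $F$ be bounded, let $v=\rho(F)$, and let $z$ be active at $F$. By concavity,
$$\rho_z\big((F+\delta_v)/2\big)\ge v .$$
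Call $F$ *curved* if this inequality is strict for every active $z$.

Suppose that equality holds for some $z$. Then the concavity inequality for the integrand in (6) is an equality for almost every $x$. So $g_z$ is affine on $[0,1-F(x)]$ for almost every $x>v$, and on $[1-F(x),1]$ for almost every $x\in(0,v)$. Letting $x\to v$ shows that
$$z\text{ is constant on }\{F^{-1}>v\}\text{ and constant on }\{F^{-1}<v\}.\tag{7}$$

*A curved law exists.* Suppose not. Fix $m\ge3$, and regard $x\in\mathbb R^m$ as a random variable with $m$ equally likely values. Let
$$\mathcal A=\{x\ne0:\rho(x)=0\}.$$
This is the image of the nonconstant vectors under $x\mapsto x-\rho(x)$, so it is connected. Elements of $\mathcal S$ are nondecreasing with mean one, so $\mathbf Ex\le\rho(x)$. Hence $\theta(x)=\mathbf Ex_+/\mathbf Ex_-$ is a continuous function from $\mathcal A$ to $[0,1]$.

Let $x,y\in\mathcal A$ have the same number of positive entries and the same number of negative entries. If there are no positive entries, then $\theta(x)=\theta(y)=0$. Otherwise, apply (7) to a nonnegative translate of $x$. We obtain an active $z$ with a constant value $z^+\ge1$ where the quantile function of $x$ is positive, and a constant value $z^-$ where it is negative. The quantile function of $y$ has the same signs, so
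$$z^+\mathbf Ey_+-z^-\mathbf Ey_-\le\rho(y)=0=z^+\mathbf Ex_+-z^-\mathbf Ex_- .$$
Thus $\theta(y)\le z^-/z^+=\theta(x)$, and by symmetry $\theta(y)=\theta(x)$.

The function $\theta$ therefore takes finitely many values on a connected set, and is constant. The constant does not depend on $m$, since $\mathbb R^m$ and $\mathbb R^{m'}$ both embed in $\mathbb R^{mm'}$ by repeating entries. By density and continuity,
$$\mathbf E(X-\rho(X))_+=\theta\,\mathbf E(\rho(X)-X)_+\qquad\text{for all }X\in L^p .$$
Taking $X$ unbounded above shows that $\theta>0$. So $\rho$ is an expectile, a contradiction.

*A curved law gives a barrier pair.* Being curved is preserved by increasing affine maps. Choose a curved $P$ whose support and risk $v$ lie in $[1/4,1/2]$. Its active set is compact, so for some $c>0$ every active $z$ has $\rho_z((P+\delta_v)/2)\ge v+2c$.

Define $Q$ by $Q^{-1}=(1-a)v+aP^{-1}$ with $a\in(0,1)$. It has the same risk and the same active set as $P$. For small $a$, every such $z$ satisfies
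$$\rho_z\big((P+Q)/2\big)\ge v+c.\tag{8}$$

We claim that if $F_1,F_2$ are close enough to $P,Q$, then every $z$ active at $F_k$ satisfies
$$\rho_z\big((F_1+F_2)/2\big)\ge\rho(F_k)+c/2 .$$
Otherwise, take counterexamples converging to $(P,Q)$ and a weak\* limit of the corresponding $z$. The quantile functions converge in norm, so this limit is active at $P$ or $Q$ and violates (8).

For such $z$ and $\lambda\le1/2$, concavity gives
$$\rho\big((1-\lambda)F_k+\lambda F_l\big)\ge(1-2\lambda)\rho_z(F_k)+2\lambda\,\rho_z\big((F_1+F_2)/2\big)\ge\rho(F_k)+c\lambda .\qquad∎$$

**Step 2: Remote tails inside the class.** We use the theorem of Kechris and Saint Raymond (Kechris, 1995, Corollary 21.23):

> An analytic subset of a Polish space is either contained in a countable union of compact sets, or contains a closed subset of the space that is homeomorphic to $\mathbb N^{\mathbb N}$.

**Lemma 5.** *If a tail class $\mathcal D$ has no common higher moment, it contains a nonempty closed set $\mathcal Z$ with the following property. For each nonempty relatively open $O\subseteq\mathcal Z$ there is $w(O)>0$ such that, for every $t\in(0,1)$, there exist:*

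* *a bounded nondecreasing function $Y\ge0$ on $(0,1)$ that vanishes on $(0,1-t)$ and has $\|Y\|_p\ge w(O)$;*
* *a nonempty relatively open $O'\subseteq\mathcal Z$, with closure in $O$ and diameter at most $t$, such that $Y\le H^{-1}$ for every $H\in O'$.*

*Proof.* Suppose that $\mathcal D$ were covered by compact sets $\mathcal C_1,\mathcal C_2,\dots$. Choose $y_j\uparrow\infty$ such that $\int_{x>y_j}x^p\,dF\le2^{-j}$ on $\mathcal C_1\cup\dots\cup\mathcal C_j$. Then $\Phi(x)=1+x^p\,\#\{j:y_j<x\}$ would be a common higher moment.

So $\mathcal D$ contains a closed copy $\mathcal Z$ of $\mathbb N^{\mathbb N}$. No nonempty open subset of $\mathbb N^{\mathbb N}$ has compact closure. Hence $x^p$ is not uniformly integrable over $O$. This gives $w(O)>0$ such that, for every $t$, some $H\in O$ has $\|H^{-1}\mathbf 1_{(1-t,1)}\|_p>w(O)$.

Recall that $H(y)<u$ exactly when $y<H^{-1}(u)$. By left continuity, $H^{-1}\mathbf 1_{(1-t,1)}$ is the supremum of the functions $y\mathbf 1_{(u,1)}$ over rational $y>0$ and $u\in(1-t,1)$ with $H(y)<u$. By monotone convergence, the maximum $Y$ of finitely many of them has norm above $w(O)$.

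The finitely many inequalities $H(y)<u$ remain true in a neighborhood of $H$, by the portmanteau theorem. Take $O'$ to be a small enough ball of $\mathcal Z$ around $H$. ∎

**Step 3: Reversing the order infinitely often.**

**Lemma 6.** *Let $K=2$. Assume Condition 1, and let $\mathcal D$ be a tail class with no common higher moment. Let $(P,Q)$ be a barrier pair with constants $c,\eta$. Consider a policy with $\liminf_nR_n\le0$ on bounded instances. Then there are $F_1,F_2\in\mathcal D$, within $\eta$ of $P,Q$ respectively, for which almost surely every point of $[0,1]$ is a limit point of $T_1(n)/n$.*

*Proof.* We describe laws by nondecreasing functions on $(0,1)$. For every bounded such function $X\ge0$ and every $w>0$, there is $\epsilon(X,w)\in(0,1)$ such that
$$\rho(X\vee Y)\ge\rho(X)+\epsilon(X,w)\tag{9}$$
whenever $Y\ge0$ is nondecreasing, vanishes on $(0,1-\epsilon(X,w))$ and has $\|Y\|_p=w$. Indeed, counterexamples with $\epsilon\to0$ would converge weakly to the law of $X$, with $p$-th moments tending to $\|X\|_p^p+w^p$. This contradicts Condition 1.

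*States.* The state of arm $k$ is a bounded function $X_k$ and a nonempty relatively open set $O_k\subseteq\mathcal Z$. When arm $k$ has been modified $i$ times, put
$$w_k=\min\{w(O_k),\,2^{-i-2}\eta\},\qquad\epsilon_k=\epsilon(X_k,w_k).$$
Start with $O_1=O_2=\mathcal Z$, $X_1=P^{-1}$ and $X_2=Q^{-1}+d$, where $0<d<\min\{\epsilon_1,\eta/2\}$. Let $M$ bound both functions.

At stage $j$, let $k=1$ if $j$ is odd and $k=2$ if $j$ is even, and let $l$ be the other arm. We maintain
$$0<\rho(X_l)-\rho(X_k)<\epsilon_k.\tag{10}$$
Each modification will move $X_k$ by at most $w_k$ in norm. Both arms therefore stay within $\eta$ of $P$ and $Q$, and (5) applies throughout.

*The policy commits.* Let $\Delta>0$ be the gap in (10). On the current bounded instance, (5) gives
$$\rho(\overline F_n)-\rho^*\ge\min\{c,\Delta\}\,T_l(n)/n .$$
By Lemma 2 and the hypothesis on the policy, $\liminf_n\mathbf ET_l(n)/n=0$. Choose $n_j>n_{j-1}$, with $n_0=0$, such that the event
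$$E_j=\{T_l(n_j)>2^{-j}n_j\}$$
has probability at most $2^{-j}$ on this instance.

*The order is reversed.* Apply Lemma 5 to $O_k$ with $t=\min\{\epsilon_k,2^{-j}/n_j\}$, and scale $Y$ down to norm $w_k$. The continuous function $a\mapsto\rho(X_k\vee aY)$ is below $\rho(X_l)$ at $a=0$. By (9) and (10), it is above $\rho(X_l)$ at $a=1$. Choose $a\in(0,1]$ with
$$0<\rho(X_k\vee aY)-\rho(X_l)<\epsilon_l .$$
Replace $(X_k,O_k)$ by $(X_k\vee aY,O')$. Then (10) holds at stage $j+1$.

*The limit lies in the class.* The functions of arm $k$ increase to a limit $X_k^\infty$. Its law $F_k$ is within $\eta$ of $P$ or $Q$, respectively. Since $\mathcal Z$ is complete, the successive sets $O_k$ have a common point $H_k\in\mathcal D$. Every function $Y$ used for arm $k$ lies below $H_k^{-1}$. Hence $X_k^\infty\le M\vee H_k^{-1}$, and $F_k\in\mathcal D$ because $\mathcal D$ is a tail class.

*The policy oscillates.* The limit functions agree with those of stage $j$ on $(0,1-2^{-j}/n_j)$. Generate both instances from the same uniform variables. Their first $n_j$ costs on both arms then coincide, except with probability at most $2\cdot2^{-j}$. So $\mathbf P(E_j)\le3\cdot2^{-j}$ on the limit instance.

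By the Borel–Cantelli lemma, $T_1(n)/n$ has lower limit $0$ and upper limit $1$ almost surely. Its increments tend to zero, which proves the lemma. ∎

**Step 4: Conclusion.**

*Proof of Theorem 2(iii).* We may assume $K=2$, because a policy for $K$ arms acts as a policy for two arms when arms $2,\dots,K$ have the same law. Lemma 4 supplies a barrier pair. By scaling the costs, we can arrange $c\ge2A$.

Take the instance of Lemma 6, and put $y_n=T_1(n)/n$. By (5),
$$\rho(\overline F_n)-\rho^*\ge c\min\{y_n,1-y_n\}.$$
Since $1/2$ is a limit point of $y_n$, Lemma 2 gives $\limsup_n\widehat\rho_n\ge\rho^*+A$ almost surely.

Moreover, if $|y_N-1/2|\le1/8$, then $y_n\in[1/4,3/4]$ for $N\le n\le9N/8$. Almost surely there are infinitely many such $N$. Hence $\sum_n|\rho(\overline F_n)-\rho^*|/n=\infty$ almost surely, and taking expectations gives $\sum_nD_n/n=\infty$. ∎

*Proof of Theorem 1.* A common higher moment suffices by Theorem 2(i).

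For an expectile, use the policy of Theorem 2(ii). The distance from $\overline F_n$ to the set of mixtures of optimal arms tends to zero almost surely. All these mixtures have risk $\rho^*$, so Lemma 2 gives strong consistency.

Conversely, a strongly consistent policy has $R_n\to0$ on bounded instances, by bounded convergence. Theorem 2(iii) rules out such a policy in the remaining case. ∎

### 4.3 Covariates

**Step 1: A consistent policy.**

*Proof of Theorem 3(i).* Enumerate as $\pi_1,\pi_2,\dots$ the rules that are constant on the cells of some dyadic partition. Let $G_i$ be the cost law of $\pi_i$. These rules approximate every measurable rule in probability, so $\inf_i\rho(G_i)=\rho^*$.

Treat each rule as an arm, where a pull means applying the rule in the next round. Use the tuning of Theorem 2(ii) with $r(t)=1/(1+\log t)$, with three changes: only rules $1,\dots,j_t$ are available at time $t$, $b_t=1$, and $\tau_t=V/j_t^2$. There are $o(n)$ forced pulls. Define $\Omega_t$ over the rules $i\le\log t+2$, so that its failure probabilities are still summable.

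Let $\overline F_n$ be the average of the laws of the rules used. For each $x$, the strong law for bounded martingale differences gives $\widehat F_n(x)-\overline F_n(x)\to0$. On $[0,1]$ we have $W(F,G)^p\le\int|F-G|\,dx$. Hence $W(\widehat F_n,\overline F_n)\to0$ almost surely.

The rule $A_j$ that minimizes the exact index has risk at most $\min_{i\le j}\rho(G_i)+1/j$, which tends to $\rho^*$. As in the proof of Theorem 2(ii), an unforced pull differs from $A_{j_t}$ with probability $O((\log t)^4e_t)$, and $N_n/n\to0$ in probability. So the share of $A_{j_n}$ tends to one in probability. This gives $\mathbf E|\widehat\rho_n-\rho^*|\to0$.

Finally, almost surely, for every $\epsilon>0$, all late unforced pulls use rules with risk in $[\rho^*,\rho^*+\epsilon]$. For an expectile, mixtures of their laws have risk in the same interval. This proves strong consistency. ∎

**Step 2: A family of instances.** For part (ii) we may again assume $K=2$. Take the barrier pair of Lemma 4. For $0<\zeta\le1/16$ and $0\le a\le\zeta$, define
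$$\begin{aligned}F_1(a)&=(1-2\zeta)P+(\zeta+a)\delta_0+(\zeta-a)\delta_1,\\ F_2(a)&=(1-2\zeta)Q'+(\zeta+a)\delta_0+(\zeta-a)\delta_1,\end{aligned}$$
and put $f_k(a)=\rho(F_k(a))$. Here $Q'$ is a translate of $Q$ by at most $\min\{\eta/2,1/4\}$ in either direction. For small $\zeta$, all these laws are within $\eta$ of $P$ or $Q$, respectively. For small $\zeta$, the intermediate value theorem also gives a translate with $f_1(0)=f_2(0)=:v_0$.

Each $f_k$ is continuous and nonincreasing. We also have $f_k(\zeta)\le v_0-\zeta/4$. To see this, apply (6) with $z$ active at $F_k(\zeta)$. Monotonicity of $\rho$ makes $g_z$ nondecreasing. Passing to $F_k(0)$ raises the survival function on $[0,1)$, and raises it from $0$ to $\zeta$ on $[3/4,1)$. Since $g_z(\zeta)\ge\zeta$, the claim follows. So both functions take every value
$$v_j=v_0-(1-2^{-j})\zeta/4 .$$

An instance is specified by a partition $C_0,C_1,C_2$ of $[0,1]$, where $C_1$ and $C_2$ have measures $a_1,a_2\le\zeta$. Each round has a hidden type.

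* If $Z\in C_k$ with $k\in\{1,2\}$, the type is $k$.
* If $Z\in C_0$, the type is $0$, $1$ or $2$, with probabilities proportional to $1-2\zeta$, $\zeta-a_1$ and $\zeta-a_2$.

In type $0$, the two costs are independent with laws $P$ and $Q'$. In type $k\in\{1,2\}$, arm $k$ costs $1$ and the other arm costs $0$.

Playing arm $k$ on $C_0$ and the free arm elsewhere gives the law $F_k(a_k)$. The cost of any rule is stochastically at least a mixture of these two laws. By (5), $\rho^*=\min_kf_k(a_k)$.

For a policy, let $\lambda_n$ be the share of arm 2 among the rounds up to $n$ with $Z\in C_0$. Replace the costs of the other rounds by zero. Monotonicity and the martingale strong law give, almost surely,
$$\widehat\rho_n\ge\rho\big((1-\lambda_n)F_1(a_1)+\lambda_nF_2(a_2)\big)-o(1),\qquad\Big|\lambda_n-\frac{T_2(n)}n\Big|\le\frac18+o(1).\tag{11}$$
The error terms are bounded.

**Step 3: Revealing the types gradually.**

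*Proof of Theorem 3(ii).* Alternate $k$ and $l$ as in Lemma 6. At stage $j$, the sets are finite unions of intervals, with $f_k(a_k)=v_j$ and $f_l(a_l)=v_{j-1}$. Start with $C_2$ empty and $C_1$ a suitable interval.

By (5), (11) and $\liminf_nR_n\le0$, the share of arm $k$ on $C_0$ tends to one in probability along a subsequence. Choose $n_j>n_{j-1}$ such that the event $E_j=\{T_k(n_j)\le n_j/2\}$ has probability at most $2^{-j}$.

Next choose $a_l'>a_l$ with $f_l(a_l')=v_{j+1}$, and put $q=(a_l'-a_l)/|C_0|$. Split $C_0$ into $N$ cells of equal measure, and view each cell as a circle by joining its intervals end to end. In each cell, independently, move a uniformly placed arc of relative length $q$ into $C_l$. This defines a random instance for stage $j+1$.

Fix a point of the old set $C_0$ and average over the arcs. The probability of type $l$ at this point is
$$q+(1-q)\frac{\zeta-a_l'}{(1-q)|C_0|}=\frac{\zeta-a_l}{|C_0|},$$
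which is its old value. The other two probabilities are likewise unchanged.

Arcs in different cells are independent. So, unless two covariates fall in one cell, the averaged law of the first $n_j$ rounds is their old law. Averaged over the arcs, $\sum_{i\le j}\mathbf P(E_i)$ therefore increases by at most $jn_j^2/N$. Take $N$ so large that this is at most $2^{-j}$, and fix arcs that do no worse than the average. By induction, $\sum_{i\le j}\mathbf P(E_i)\le2$ at stage $j+1$.

The sets $C_1$ and $C_2$ increase with the stage. Hence the law of one round converges in total variation to an instance of the same family. On that instance, $\sum_i\mathbf P(E_i)\le2$. Almost surely, then, $T_2(n)/n$ crosses $1/2$ infinitely often. At all late crossings, (11) gives $\lambda_n\in[1/4,3/4]$. By (5) and (11), $\limsup_n\widehat\rho_n\ge\rho^*+c/4$. ∎

### 4.4 The three risk measures

*Proof of Corollary 1.* (i) Let $y$ minimize $J_{F_{k^*}}$. Since $J_F(y)$ is linear in $F$,
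$$\mathbf E\widehat\rho_n\le\mathbf EJ_{\widehat F_n}(y)=\sum_k\frac{\mathbf ET_k(n)}nJ_{F_k}(y).$$
By (4), this is at most $\rho^*+O(m_n/n)$.

(ii) For $M>1$, let $P$ put mass $(1-\alpha)/M$ at $M$ and the rest at $0$, and let $Q=\delta_1$. Both have risk $1$, while
$$\rho\big(\alpha P+(1-\alpha)Q\big)=1+\alpha-\alpha/M .$$
CVaR is concave under mixing, so $\rho((P+Q)/2)>1$. Continuity and concavity now give (5) for all small $\eta$. By Lemma 6, there is an instance with $\rho^*\le1+L\eta$ and
$$\limsup_n\widehat\rho_n\ge1+\alpha-\alpha/M-L\eta\quad\text{almost surely}.$$
Taking $M$ large and $\eta$ small excludes every $\kappa<1+\alpha$, and in particular excludes strong consistency.

For the upper bound, let $F$ be an optimal arm, and let $y\in[0,\rho^*]$ minimize $J_F$. Then $\int(x-y)_+\,dF=(1-\alpha)(\rho^*-y)$. It follows that
$$(1-\alpha)J_F(0)\le(1-\alpha)\rho^*+\alpha y,\qquad J_F(\rho^*)\le2\rho^*-y .$$
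Thus $(1-\alpha)J_F(0)+\alpha J_F(\rho^*)\le(1+\alpha)\rho^*$. The left side is linear in $F$ and is at least $\rho(F)$. So every mixture of optimal arms has risk at most $(1+\alpha)\rho^*$, and the policy of Theorem 2(ii) with $r(t)=1/(1+\log t)$ attains this factor. ∎

*Proof of Corollary 2.* MD satisfies Assumption 1.

It is not an expectile. The laws $(\delta_0+\delta_2)/2$ and $\delta_{1+\gamma}$ both have risk $1+\gamma$. Their equal mixture has mean $1+\gamma/2$ and mean absolute deviation at least $1/2+\gamma/4$, so its risk exceeds $1+\gamma$.

Condition 1 follows from Lemma 1 when $p=1$. When $p>1$, let $G_i\to F$ as in that condition, with limiting excess moment $w>0$. The means $\mu_i$ converge to the mean $\mu$ of $F$. The functions $|x-\mu_i|^p-x^p$ are $O(1+x^{p-1})$, and hence uniformly integrable. Therefore
$$\int|x-\mu_i|^p\,dG_i\to\int|x-\mu|^p\,dF+w .$$
This gives Condition 1, and Theorem 1 applies. ∎

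*Proof of Proposition 1.* The function $h_k(v)=\mathbf E\ell(X_k-v)$ is continuous and strictly decreasing on $[0,\infty)$, with root $\rho(F_k)$. The strong law at rational $v$ shows that the indices converge to these roots. So suboptimal arms are pulled $o(n)$ times almost surely.

For rational $v\ge0$, the strong law also gives
$$\int\ell(x-v)\,d\widehat F_n=\sum_k\frac{T_k(n)}nh_k(v)+o(1).$$
This is eventually negative if $v>\rho^*$, and eventually positive if $v<\rho^*$. Since $\widehat\rho_n\ge0$, we conclude that $\widehat\rho_n\to\rho^*$. ∎

## 5 Concluding remarks

The three risk measures of Xu et al. behave differently once boundedness and uniqueness of the optimal arm are both removed. Shortfall risk keeps Robbins' strong law under its natural integrability condition. CVaR and MD keep it on a tail class exactly when the class has a common higher moment, however slight. The same criterion holds for every law-invariant coherent risk measure on $L^1$ other than an expectile.

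Two cases remain open. For $p>1$, our necessity proof uses Condition 1, and we do not know the criterion without it. For convex risk measures that are not positively homogeneous, one needs a replacement for Lemma 4.

## Appendix

*Proof of Lemma 1.* Let $w>0$ be the limiting excess of the means, and let $z$ be active at $F$ (Lemma 3). The function $z$ is bounded and nondecreasing with mean one, so $z\ge1/2$ on some interval $(u_0,1)$.

The differences $d_i=G_i^{-1}-F^{-1}$ tend to zero almost everywhere. They are uniformly bounded below, because $F$ is bounded. On $(0,u_0)$ they are uniformly bounded above, by Markov's inequality. Hence
$$\int_0^1(d_i)_-\to0,\qquad\int_0^{u_0}(d_i)_+\to0,\qquad\int_{u_0}^1(d_i)_+\to w .$$
It follows that $\liminf_i\rho(G_i)-\rho(F)\ge\liminf_i\int zd_i\ge w/2$. ∎

*Proof of Lemma 2.* Let $\widehat F_{k,m}$ be the empirical law of $x_{k,1},\dots,x_{k,m}$. By the Glivenko–Cantelli theorem and the strong law, $W(\widehat F_{k,m},F_k)\to0$ almost surely. By convexity,
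$$W(\widehat F_n,\overline F_n)^p\le\sum_k\max_{m\le n}\frac mn\,W(\widehat F_{k,m},F_k)^p\to0\quad\text{almost surely}.$$
The right side is at most $2^p\sum_k\big(n^{-1}\sum_{i\le n}x_{k,i}^p+\mathbf EX_k^p\big)$, which is uniformly integrable. Both claims follow from (1). ∎

*Proof of Lemma 3.* Testing against constants gives $\int z=1$, and $\int zX\le\rho(X)\le L\|X\|_p$ gives the norm bound. The set $\mathcal S$ is weak\* closed and $L^p$ is separable, so $\mathcal S$ is weak\* sequentially compact.

By the Hahn–Banach theorem, there is $\xi\in L^{p'}$ with $\int\xi X\le\rho(X)$ for all $X$, with equality at $X=F^{-1}$. Write $\xi=z(U)$, with $z$ nondecreasing and $U$ uniform. By law invariance,
$$\int zX=\mathbf E[\xi\,X(U)]\le\rho(X),$$
so $z\in\mathcal S$. The Hardy–Littlewood rearrangement inequality gives $\int zF^{-1}\ge\int\xi F^{-1}=\rho(F)$, so $z$ is active.

Formula (6) follows from Fubini's theorem, and $g_z$ is concave because $z$ is nondecreasing. ∎
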